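# A Short Proof of the ℓ₂ Error Bounds of the Elastic Net when $p\gg n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Jia bounded the $\ell_2$-estimation error of the Lasso, the naive Elastic Net and the Elastic Net when the true parameter lies in an $\ell_q$-ball, $q\in[0,1]$. We give a short, self-contained proof of their general bound and its six corollaries. The idea is to keep the coordinates at which the error is no larger than the true coefficient. This part of the error lies in the same $\ell_q$-ball as the parameter, and the optimality conditions show that it controls the rest. One application of Hölder's inequality then treats exact and weak sparsity together, with no thresholding and no approximation error. The constants 16 and 38 in the rates improve to 6 and 24, and the underlying deterministic bound is sharp for every $q$.

*Key words and phrases:* Elastic Net; Lasso; $\ell_q$-ball; restricted eigenvalue; weak sparsity.

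## 1. Introduction

The Elastic Net of Zou and Hastie (2005) adds a ridge penalty to the Lasso of Tibshirani (1996). Bunea (2008) and Hebiri and van de Geer (2011) bounded the estimation error of its naive version under exact sparsity. Liu and Jia, hereafter LJ, treated both versions under both exact and weak sparsity. They deduce a general bound (their Proposition 1) from a theorem on M-estimators quoted from Negahban et al. (2009), and specialize it to obtain convergence rates (their Corollaries 1–6). In this paper we prove all seven statements directly, without that theorem.

The data follow the linear model
$$y=X\beta^*+\epsilon, \tag{1.1}$$
with a deterministic design $X\in\mathbb R^{n\times p}$, $p\ge2$. We write $\hat\Sigma=X^TX/n$ and let $S$ be the support of $\beta^*$. For an index set $J$, the vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere.

**Definition 1.** *For $q\in[0,1]$, the $\ell_q$-ball is*
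$$\mathbb B_q(R_q)=\Big\{\beta\in\mathbb R^p:\ \sum_{j:\,\beta_j\ne0}|\beta_j|^q\le R_q\Big\}.$$

Exact sparsity is the case $q=0$, and weak sparsity is the case $q>0$. For $\lambda_1>0$ and $\lambda_2\ge0$, the naive Elastic Net minimizes
$$G(\beta)=\frac1n\|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2. \tag{1.2}$$
The Elastic Net is $1+\lambda_2$ times this minimizer, and the Lasso is the case $\lambda_2=0$.

Under exact sparsity there is a short classical argument, which splits the error $\Delta=\hat\beta-\beta^*$ along $S$ (Bickel et al. (2009)). Under weak sparsity, the simplest proofs we know need more steps; see Negahban et al. (2012, Section 4.3) and van de Geer (2016). They first prove an inequality containing an approximation error. They then threshold $\beta^*$, count the large coefficients, bound the $\ell_1$-norm of the small ones, and choose the threshold to balance the two. Under LJ's design condition, the small coefficients also create a tolerance in the curvature bound, which must be shown to be negligible. The instance-wise analysis of Gaussian designs by Lecué and Shang (2026) likewise starts by thresholding $\beta^*$.

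We split the error instead along the data-dependent set
$$J=\{j:\ |\Delta_j|\le|\beta_j^*|\}. \tag{1.3}$$
The cone inequality of the exactly sparse case holds on $J$ for every $\beta^*$, with no remainder. The set $J$ may be large, but its size is never needed, because $\Delta_J$ belongs to every $\ell_q$-ball that contains $\beta^*$. For $q=0$ this is essentially the classical proof. The simplification is that the same few lines now cover all $q\in[0,1]$.

Several ingredients are known. Using first-order optimality in place of a comparison of objective values follows Koltchinskii et al. (2011). Ye and Zhang (2010) use the coordinatewise sign information in the optimality conditions outside a fixed support. Coordinatewise domination by the signal is central to the analysis of soft thresholding in Donoho et al. (1995). Raskutti et al. (2011) use that the error lies in an $\ell_q$-ball, for an estimator that is constrained to such a ball. We have not seen the split (1.3) used to obtain these bounds for a penalized estimator with a general design.

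Section 2 states the deterministic bounds, Section 3 gives the convergence rates, and Section 4 concludes. The Appendix contains the proofs.

## 2. General Error Bounds

Put $c=1$ for the Lasso and the naive Elastic Net, and $c=1+\lambda_2$ for the Elastic Net. Each estimator minimizes $cG(\beta/c)$. Expanding the square, as in Zou and Hastie (2005), gives
$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\beta^TW\beta-\frac2ny^TX\beta+\lambda_1\|\beta\|_1\Big\} \tag{2.1}$$
with $W=(\hat\Sigma+\lambda_2I)/c$.

Throughout this section, $W$ may be any symmetric nonnegative definite matrix, $\hat\beta$ is any solution of (2.1), and $\Delta=\hat\beta-\beta^*$. As in LJ, we assume
$$\lambda_1\ge4\|z\|_\infty,\qquad\text{where } z=\frac1nX^Ty-W\beta^*. \tag{2.2}$$

### 2.1. A cone inequality without remainder

**Lemma 1.** *For every $\beta^*\in\mathbb R^p$ satisfying (2.2), with $J$ as in (1.3),*
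$$0\le\frac4{\lambda_1}\Delta^TW\Delta\le3\|\Delta_J\|_1-\|\Delta_{J^c}\|_1. \tag{2.3}$$

LJ's general bound is a first consequence. For a subspace $B$, let $u_B$ be the orthogonal projection of $u$ on $B$, and let $\Psi(B)=\sup\{\|u\|_1:u\in B,\ \|u\|_2\le1\}$.

**Proposition 1.** *Let $A\subseteq B$ be subspaces with $\|w+v\|_1=\|w\|_1+\|v\|_1$ for all $w\in A$ and $v\in B^\perp$. Put $a=\|\beta^*_{A^\perp}\|_1$ and*
$$\mathcal C=\{u:\ \|u_{B^\perp}\|_1\le3\|u_B\|_1+4a\}.$$
*Let $\gamma,\delta>0$ be such that $u^TWu\ge\gamma\|u\|_2^2$ for all $u\in\mathcal C$ with $\|u\|_2=\delta$, and*
$$\delta\ge\max\Big\{\frac{2\lambda_1}\gamma\Psi(B),\ \sqrt{\frac{2\lambda_1a}\gamma}\Big\}. \tag{2.4}$$
*Then $\|\Delta\|_2\le\delta$.*

LJ require $\delta$ to be at least the sum of the two terms in (2.4). Taking the infimum over such $\delta$ gives their Proposition 1.

### 2.2. The bound over $\ell_q$-balls

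The convergence rates do not need Proposition 1. They all come from the next statement, which also follows directly from Lemma 1.

**Proposition 2.** *Let $\beta^*\in\mathbb B_q(R_q)$ with $q\in[0,1]$, let $\gamma>0$, and put*
$$t=\frac{3\lambda_1}{4\gamma},\qquad k=R_qt^{-q}.$$
*Suppose that $u^TWu\ge\gamma\|u\|_2^2$ for every $u$ satisfying both*
$$\|u\|_1\le4\|u_S\|_1\qquad\text{and}\qquad\|u\|_1\le4\sqrt k\,\|u\|_2. \tag{2.5}$$
*Then*
$$\|\Delta\|_2\le t\sqrt k=\sqrt{R_q}\Big(\frac{3\lambda_1}{4\gamma}\Big)^{1-q/2}. \tag{2.6}$$

**Remark.** The constant in (2.6) is best possible for every $q$. Let $k$ be a positive integer, and let $\beta^*$ have $k$ entries equal to $t$ and the others zero, with $R_q=kt^q$. Take $W=\gamma I$, and let $X^Ty/n$ equal $\lambda_1/2$ on $S$ and zero elsewhere. Then (2.2) holds with equality. The objective in (2.1) is at least $\gamma\|\beta\|_2^2$ and vanishes at zero, so $\hat\beta=0$ and $\|\Delta\|_2=t\sqrt k$.

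## 3. Convergence Rates under Sparsity

We return to $W=(\hat\Sigma+\lambda_2I)/c$ and adopt LJ's assumptions. The columns of $X$ and the noise satisfy
$$\|X_j\|_2\le\sqrt n,\qquad P(|\langle u,\epsilon\rangle|\ge r)\le2e^{-r^2/(2\sigma^2)} \tag{3.1}$$
for all $j$, all unit vectors $u$ and all $r>0$. The tuning parameters satisfy
$$\lambda_1=8\sigma\sqrt{\frac{\log p}n},\qquad16\|(W-\hat\Sigma)\beta^*\|_\infty\le\lambda_1. \tag{3.2}$$
The vector $(W-\hat\Sigma)\beta^*$ is zero for the Lasso, $\lambda_2\beta^*$ for the naive Elastic Net, and $\frac{\lambda_2}{1+\lambda_2}(I-\hat\Sigma)\beta^*$ for the Elastic Net. So (3.2) is exactly LJ's tuning condition in each case.

**Lemma 2.** *Under (1.1), (3.1) and (3.2), condition (2.2) holds with probability at least $1-2p^{-1/8}$.*

This is LJ's probability $1-c_1\exp(-c_2n\lambda_1^2)$, with the values $c_1=2$ and $c_2=1/(512\sigma^2)$ given by their (5.10).

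**Rates under exact sparsity**

**Corollary 1.** *Assume (1.1), (3.1), (3.2) and $|S|=s$. Suppose that, for some $\gamma>0$,*
$$\frac{\|Xu\|_2^2}n\ge(c\gamma-\lambda_2)\|u\|_2^2\quad\text{whenever }\|u_{S^c}\|_1\le3\|u_S\|_1. \tag{3.3}$$
*Then, with probability at least $1-2p^{-1/8}$,*
$$\|\hat\beta-\beta^*\|_2\le\frac{6\sigma}\gamma\sqrt{\frac{s\log p}n}.$$

The three choices of $(c,\lambda_2)$ give LJ's Corollaries 1–3, with 6 in place of 16.

**Rates under weak sparsity**

Here LJ assume that, for constants $\kappa_1,\kappa_2>0$,
$$\frac{\|Xu\|_2}{\sqrt n}\ge\sqrt{\kappa_1}\|u\|_2-\sqrt{\frac{\kappa_2\log p}n}\|u\|_1\quad\text{for all }u\in\mathbb R^p. \tag{3.4}$$
They also assume $\sqrt{R_q}(\log p/n)^{1/2-q/4}=o(1)$. Since $\sigma,\kappa_1,\kappa_2$ are constants, this implies that for all large $n$,
$$200\,\kappa_2\Big(\frac{\kappa_1}{6\sigma}\Big)^qR_q\Big(\frac{\log p}n\Big)^{1-q/2}\le\kappa_1. \tag{3.5}$$
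We need only this finite-sample condition.

**Corollary 2.** *Assume (1.1), (3.1), (3.2), (3.4), (3.5) and $\beta^*\in\mathbb B_q(R_q)$ with $q\in(0,1]$. Put $\gamma=(\kappa_1/2+\lambda_2)/c$. Then, with probability at least $1-2p^{-1/8}$,*
$$\|\hat\beta-\beta^*\|_2\le24\sqrt{R_q}\Big(\frac{\sigma^2}{4\gamma^2}\frac{\log p}n\Big)^{\frac12-\frac q4}. \tag{3.6}$$
*If $\lambda_2\le\kappa_1/2$, the factor 24 may be replaced by 12.*

This gives LJ's Corollaries 4–6, with 24 in place of 38. For the Lasso, $4\gamma^2=\kappa_1^2$.

**Remark.** LJ's comparisons with the Lasso carry over. Condition (3.3) is implied by its Lasso version always for the naive Elastic Net, and for the Elastic Net when $\gamma\le1$. In Corollary 2, $\gamma$ is at least its Lasso value $\kappa_1/2$ always for the naive Elastic Net, and for the Elastic Net when $\kappa_1\le2$. Both provisos are mild. Testing on a coordinate vector and using (3.1), the Lasso version of (3.3) forces $\gamma\le1$ if $s\ge1$, and (3.4) forces $\sqrt{\kappa_1}\le1+\sqrt{\kappa_2\log p/n}$.

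## 4. Conclusion

Wherever the error exceeds the true coefficient in size, the estimate has the sign of the error, and the penalty outweighs the noise. The remaining part of the error is as sparse as the parameter. These two facts and Hölder's inequality give one sharp deterministic bound for all three estimators and all $q\in[0,1]$. The rates therefore require neither a general theorem on M-estimators nor the threshold set, cardinality bound, tail bound and tolerance of LJ's (5.12)–(5.15).

## Appendix: Proofs

**Proof of Lemma 1**

The first inequality holds because $W$ is nonnegative definite. As a function of $\beta_j$ alone, the objective in (2.1) is a smooth function plus $\lambda_1|\beta_j|$. Minimality at $\hat\beta_j$ gives
$$2(W\Delta)_j=2z_j-\lambda_1g_j,$$
where $|g_j|\le1$, and $g_j=\operatorname{sign}(\hat\beta_j)$ if $\hat\beta_j\ne0$. Multiplying by $2\Delta_j/\lambda_1$ and using (2.2),
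$$\frac4{\lambda_1}\Delta_j(W\Delta)_j\le|\Delta_j|-2g_j\Delta_j.$$
The right side is always at most $3|\Delta_j|$. If $j\notin J$, then $\hat\beta_j=\beta_j^*+\Delta_j$ is nonzero and has the sign of $\Delta_j$, so the right side equals $-|\Delta_j|$. Sum over $j$. ∎

**Proof of Proposition 1**

Write $u=\Delta_B$, $v=\Delta_{B^\perp}$ and $b=\beta^*_{A^\perp}$. Since $\|\beta^*_A\pm v\|_1=\|\beta_A^*\|_1+\|v\|_1$, the vectors $\beta^*_A$ and $v$ have disjoint supports.

Consider the contribution of coordinate $j$ to the right side of (2.3). If $v_j=0$, it is at most $3|\Delta_j|=3|u_j|$. If $v_j\ne0$, then $\beta_j^*=b_j$, and by (1.3) it is at most $4|b_j|-|\Delta_j|\le4|b_j|+|u_j|-|v_j|$. Summing,
$$0\le\frac4{\lambda_1}\Delta^TW\Delta\le3\|u\|_1-\|v\|_1+4a.$$
Hence $\theta\Delta\in\mathcal C$ for all $\theta\in[0,1]$.

Suppose $x=\|\Delta\|_2>\delta$. Rescaling as in Negahban et al. (2009), apply the curvature hypothesis to $\delta\Delta/x$. Together with $\|u\|_1\le\Psi(B)x$ and (2.4), this gives
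$$\gamma x^2\le\Delta^TW\Delta\le\lambda_1\Psi(B)x+\lambda_1a\le\frac{\gamma\delta x}2+\frac{\gamma\delta^2}2<\gamma x^2,$$
a contradiction. ∎

**Proof of Proposition 2**

Put $x=\|\Delta\|_2$ and $m=\|\Delta_J\|_1$, and suppose $x>t\sqrt k$. By (1.3), $\Delta_J$ is supported in $S$ and lies in $\mathbb B_q(R_q)$.

Write each nonzero entry of $\Delta_J$, in absolute value, as $(|\Delta_j|^q)^\theta(\Delta_j^2)^{1-\theta}$ with $\theta=1/(2-q)$. Hölder's inequality gives $m\le R_q^\theta x^{2(1-\theta)}$, so
$$(m/x)^{2-q}\le R_qx^{-q}=k(t/x)^q\le k^{1-q/2}.$$
Thus $m\le\sqrt k\,x$.

Lemma 1 gives $\|\Delta\|_1\le4m$, so $\Delta$ satisfies both conditions in (2.5). By Lemma 1 again,
$$\gamma x^2\le\Delta^TW\Delta\le\tfrac34\lambda_1m\le\gamma t\sqrt k\,x,$$
which contradicts $x>t\sqrt k$. ∎

**Proof of Lemma 2**

This is the usual union bound, with the same numbers as in LJ. We have $z=X^T\epsilon/n-(W-\hat\Sigma)\beta^*$. By (3.2), it suffices that $\|X^T\epsilon/n\|_\infty\le3\lambda_1/16$. By (3.1), this fails with probability at most
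$$2p\exp\Big(-\frac{n(3\lambda_1/16)^2}{2\sigma^2}\Big)=2p\cdot p^{-9/8}=2p^{-1/8}.\qquad∎$$

**Proof of Corollary 1**

Condition (3.3) says that $u^TWu\ge\gamma\|u\|_2^2$ whenever $\|u\|_1\le4\|u_S\|_1$. On the event of Lemma 2, apply Proposition 2 with $q=0$ and $R_0=s$, noting that $t=(6\sigma/\gamma)\sqrt{\log p/n}$. ∎

**Proof of Corollary 2**

Work on the event of Lemma 2. Again $t=(6\sigma/\gamma)\sqrt{\log p/n}$, so the right side of (2.6) is that of (3.6) with $12^{1-q/2}$ in place of 24.

If $\lambda_2\le\kappa_1/2$, then $\gamma\le\kappa_1$, and (3.5) gives $\kappa_2k\log p/n\le\kappa_1/200$. For $\|u\|_1\le4\sqrt k\|u\|_2$, condition (3.4) then yields
$$\frac{\|Xu\|_2}{\sqrt n}\ge\Big(1-\frac4{\sqrt{200}}\Big)\sqrt{\kappa_1}\|u\|_2\ge\sqrt{\frac{\kappa_1}2}\|u\|_2.$$
Hence $u^TWu\ge\gamma\|u\|_2^2$, and Proposition 2 gives the factor $12^{1-q/2}\le12$.

If $\lambda_2>\kappa_1/2$, then $u^TWu\ge(\lambda_2/c)\|u\|_2^2\ge(\gamma/2)\|u\|_2^2$ for all $u$. Proposition 2 with $\gamma/2$ in place of $\gamma$ gives the factor $24^{1-q/2}\le24$. ∎

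## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

Bunea, F. (2008). Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electron. J. Stat.* **2**, 1153–1194.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. R. Statist. Soc. B* **57**, 301–369.

Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.* **5**, 1184–1226.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* **39**, 2302–2329.

Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

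Liu, H. and Jia, J. On $\ell_2$ error bounds of the Elastic Net when $p\gg n$. Manuscript, Peking University.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2009, 2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Advances in Neural Information Processing Systems* **22**, 1348–1356; full version in *Statist. Sci.* **27**, 538–557.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976–6994.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Statist. Soc. B* **58**, 267–288.

van de Geer, S. (2016). *Estimation and Testing under Sparsity.* Lecture Notes in Mathematics **2159**, Springer.

Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *J. Mach. Learn. Res.* **11**, 3519–3540.

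Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67**, 301–320.
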